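# The Sharp Threshold for Adversarially Robust Inference on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference on graphs combines many weak observations, some of which may be controlled by an adversary. A basic model is broadcasting on a $d$-ary tree with edge correlation $\theta$. Clean or randomly corrupted leaves stay informative about the root exactly when $d\theta^2>1$, the Kesten–Stigum threshold. Hopkins and Li showed that inference survives an adversary who controls a small *random subset* of the leaves, provided $d\theta^2$ is a large multiple of $\log d$. The range in between remained open.

We show that the logarithm is necessary and locate the threshold, as $d\to\infty$, at
$$d\theta^2=\ln(2d/\pi)+o(1).$$
Below it, an arbitrarily small random fraction of the leaves suffices to erase the root. Above it, an efficient estimator recovers the full posterior. Our attack resembles hierarchical randomized smoothing applied recursively, with subtrees as entities. We also show that the Kesten–Stigum threshold is unattainable for every $d\ge2$, and that belief propagation does not reach the new threshold.

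## 1 Introduction

Bayesian inference is optimal when the data follow the model, but small adversarial changes can mislead it. It is therefore important to know which limits of inference persist under attack.

Broadcasting on trees is a standard test case, and it underlies phylogenetic reconstruction and community detection. A random bit at the root passes down a tree through noisy edges, and we observe the leaves. Belief propagation computes the posterior of the root. This posterior stays informative at large depth exactly when $d\theta^2>1$.

An adversary who chooses which leaves to corrupt wins too easily. Hopkins and Li (2024) therefore studied a *semirandom* adversary, who receives each leaf independently with probability $\rho$ and may change the leaves it receives. They proved that belief propagation resists this adversary when $d\theta^2$ is at least a large multiple of $\log d$. This leaves the question: *Is robust inference possible down to the Kesten–Stigum threshold, and if not, where does it stop?*

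We answer it with a construction that resembles an idea from certified robustness. In hierarchical randomized smoothing, Scholten et al. (2023) select a random subset of an object's entities and randomize only those. The analysis then splits into a factor for the selection and a bound delegated to the level below. Our attack has a similar structure. Taking subtrees as entities and delegating at every level, we turn a change of the root into flips of single leaves at exponentially small rates. A sparse random subset of the leaves can carry all these flips.

Our main contributions are:

- We construct an efficient attack whose output has exactly the law of clean data and is independent of the root.
- We give a matching defense, which determines the threshold up to an additive $o(1)$.
- We find the critical corruption rate on both sides of the threshold, rule out the Kesten–Stigum threshold for every degree, and show that belief propagation is suboptimal.

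## 2 Related work

**Reconstruction on trees.** The threshold $d\theta^2=1$ is due to Kesten and Stigum (1966) and Bleher et al. (1995). Independent noise on the leaves does not move it (Janson and Mossel, 2004). Such noise does not even change the limiting posterior, as shown by Mossel et al. (2016) for large $d\theta^2$ and by Yu and Polyanskiy (2024) in general.

**Adversarial corruptions.** The closest work, and the strongest result we know for our threat model, is by Hopkins and Li (2024). For $\theta$ bounded away from $1$, they show that belief propagation is robust if $d\theta^2\ge C\log d$ and $\rho\le c\theta$, with constants $C,c>0$. Their impossibility result for this adversary needs $\rho$ of order at least $\theta$, while ours applies to every $\rho>0$.

Moitra et al. (2016) show that a monotone adversary, which edits the tree itself, shifts the reconstruction threshold. They also show that recursive majority resists that adversary when $d\theta^2$ is of order $\log d$. For stochastic block models, weak recovery under a small fraction of corrupted nodes is possible down to the Kesten–Stigum threshold (Ding et al., 2023).

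**Techniques.** Our attacks resemble the method of Scholten et al. (2023) in two-level smoothing, delegation to the lower level, and the use of the selection indicator as an extra input. We use the Margulis–Russo formula (Russo, 1981). Attacks through a random subset of coordinates also appear as $p$-tampering (Austrin et al., 2014). Recursive majority on trees was analyzed by Mossel (1998), and Berger et al. (2005) used its low sensitivity to bound mixing times. Our analysis of the top levels uses the Bhattacharyya potential of Abbe et al. (2021). The proofs below need only textbook facts.

## 3 Preliminaries and background

### 3.1 Broadcasting on trees

Fix $d\ge2$ and $\theta\in(0,1)$. The complete $d$-ary tree of height $t$ has $N=d^t$ leaves. Its root has a uniform spin $\sigma\in\{\pm1\}$. Each child independently copies its parent's spin with probability $(1+\theta)/2$ and takes the opposite spin otherwise.

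Let $X\in\{\pm1\}^N$ be the leaf spins, and let $P_t^\pm$ be their law given $\sigma=\pm1$. Define
$$\bar P_t=\frac{P_t^++P_t^-}{2},\qquad m_t=\frac{P_t^+-P_t^-}{P_t^++P_t^-},\qquad P_t^u=(1+u\,m_t)\bar P_t\quad(|u|\le1).$$
Thus $m_t(X)=\mathbb E[\sigma\mid X]$, and $P_t^u$ is the law of the leaves when the root has mean $u$.

Write a configuration of height $t+1$ as $x=(x^{(1)},\dots,x^{(d)})$, with one block per subtree. Then
$$P_{t+1}^\pm=(P_t^{\pm\theta})^{\otimes d},\qquad m_{t+1}(x)=\tanh\Big(\sum_{j}\operatorname{artanh}\big(\theta\,m_t(x^{(j)})\big)\Big).\tag{1}$$
The second recursion is belief propagation.

We write $Pf$ for the expectation of $f$ under $P$. We write $x^{v\to s}$ for $x$ with coordinate $v$ set to $s$, and $\partial_vf(x)=f(x^{v\to+})-f(x^{v\to-})$.

### 3.2 Threat model

Let $\rho\in(0,1)$. The indicator $\tau\in\{0,1\}^N$ has independent $\mathrm{Ber}(\rho)$ entries and is independent of all spins. A possibly randomized adversary outputs a point $\tilde X$ of
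$$\mathcal B(X,\tau)=\{y\in\{\pm1\}^N: y_v=X_v\text{ whenever }\tau_v=0\}.$$
A *leaf-only* adversary sees just $(X,\tau)$. A *root-aware* adversary also sees $\sigma$, and an *omniscient* one sees all spins. The estimator sees only $\tilde X$.

We keep $d$ and $\theta$ fixed and let $t\to\infty$. **Robust inference** is possible if there are estimators $\hat m_t$ with values in $[-1,1]$ such that
$$\mathbb E\max_{y\in\mathcal B(X,\tau)}|\hat m_t(y)-m_t(X)|\to0.$$
An adversary **erases the root** if the total variation distance between the laws of $\tilde X$ given $\sigma=+1$ and given $\sigma=-1$ tends to $0$.

For $d\theta^2>1$ these two outcomes exclude each other. Erasure forces $\mathbb E[\sigma\hat m_t(\tilde X)]\to0$, whereas $\mathbb E[\sigma m_t(X)]$ stays bounded away from $0$.

## 4 Hierarchical smoothing flow

View a sample from $P_{t+1}^\pm$ as an object with $d$ entities, its subtrees. The **upper level** selects each subtree with probability $p$. The **lower level** replaces each selected subtree by a fresh sample from $\bar P_t$. The result has law $(P_t^{u})^{\otimes d}$ with $u=\pm(1-p)\theta$.

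At $p=1$ both root values give the same law. Varying $p$ therefore gives a path from $P_{t+1}^-$ to $P_{t+1}^+$. An infinitesimal step along this path moves a single subtree in the direction $P_t^+-P_t^-$. That is the same task one level lower, so we delegate it.

Formally, set $J_0\equiv1/2$. For a leaf $v$ in subtree $i$, set
$$J_{t+1}(x,v)=J_t(x^{(i)},v)\cdot\frac12\int_{-\theta}^{\theta}\prod_{j\ne i}P_t^u(x^{(j)})\,du.\tag{2}$$

**Proposition 1.** *The function $J_t(x,v)$ is nonnegative and does not depend on $x_v$. For every $f:\{\pm1\}^N\to\mathbb R$,*
$$P_t^+f-P_t^-f=\sum_v\sum_xJ_t(x,v)\,\partial_vf(x).\tag{3}$$

So $J_t$ is a flow from $P_t^-$ to $P_t^+$ along the edges of the hypercube. Its **congestion** is
$$\Gamma_t=\max_{x,v}\frac{J_t(x,v)}{\bar P_t(x)}.$$
Each level contributes one factor to it. Define
$$R(z)=\frac{\int_{-\theta}^\theta\prod_{j\ge2}(1+uz_j)\,du}{\prod_{j}(1+\theta z_j)+\prod_j(1-\theta z_j)},\qquad\lambda(d,\theta)=\max_{z\in[-1,1]^d}R(z).$$

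**Proposition 2.** *We have $\Gamma_t\le\lambda(d,\theta)^t$ and*
$$\lambda(d,\theta)\le(1-\theta^2)^{-d/2}\int_0^\theta(1+u)(1-u^2)^{d/2-1}\,du.\tag{4}$$
*As $d\to\infty$, uniformly over $d\theta^2\le\ln d$,*
$$\lambda(d,\theta)\le(1+o(1))\sqrt{\frac{\pi}{2d}}\;e^{d\theta^2/2}.\tag{5}$$

The proofs are in Appendix A.

## 5 Provable attacks and certificates

### 5.1 Attacks from the smoothing flow

Small congestion means that no particular leaf is ever urgently needed. The adversary can then work with whichever leaves it was given.

**Theorem 1 (Erasing the root).** *Let $t\ge1$.*

*(a) If $\rho\ge\big(\frac{1+\theta}{1-\theta}\big)^d\,\Gamma_t$, a root-aware adversary can output $\tilde X$ that has law exactly $\bar P_t$ and is independent of $\sigma$. For fixed $\rho$, it uses an expected number of arithmetic operations polynomial in $N$.*

*(b) For every $\rho$, some leaf-only adversary makes the laws of $\tilde X$ given $\sigma=\pm1$ differ by at most $2\Gamma_t/\rho$ in total variation.*

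*Proof sketch* (full proof in Appendix B). For (a), we run the flow as a Markov chain whose clocks ring only at selected leaves. For (b), we extend a test $f$ to pairs $(x,\tau)$ by maximizing it over the selected leaves. At some selection rate below $\rho$, the smoothed test has total influence at most $2/\rho$. By (3), it is then nearly uncorrelated with the root. The minimax theorem yields one adversary that defeats all tests. $\square$

**Implications.** If $\lambda<1$, the root can be erased for every fixed $\rho>0$, and even for $\rho=N^{-\gamma}$ with small $\gamma>0$. The attack in (a) is undetectable, since clean leaves also have law $\bar P_t$.

### 5.2 Robustness certificates

Let $d\ge3$, and let $n$ be the largest odd integer with $n\le d$. *Recursive majority* labels each leaf by its observed value, and each internal node by the majority label of its first $n$ children.

Let $M(u)$ be the expected majority of $n$ independent signs with mean $u$. A sign is pivotal exactly when the others tie, so
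$$M'(u)=n\binom{n-1}{(n-1)/2}2^{-(n-1)}(1-u^2)^{(n-1)/2}.\tag{6}$$
On clean data, the correlation between label and spin at height $h$ is $a_h$, where $a_0=1$ and $a_{h+1}=M(\theta a_h)$.

Our estimator $\hat m_{t,k}$ runs recursive majority up to height $t-k$. It multiplies the resulting labels by $a_{t-k}$ and runs belief propagation on the top $k$ levels. This takes $O(N)$ arithmetic operations for fixed $d$.

**Theorem 2 (Certified posterior inference).** *Let $a\in(0,1]$ and $\varepsilon>0$ satisfy $M(\theta a)\ge a$ and $b:=\theta a-(1+\theta)\varepsilon\ge0$. Put*
$$\mu=M'(b),\qquad\nu=d\theta^2(1-\theta^2a^2)^{(d-1)/2}.$$
*If $\rho\max(1,\mu)^t\le\varepsilon$, then for all $0\le k\le t$,*
$$\mathbb E\max_{y\in\mathcal B(X,\tau)}|\hat m_{t,k}(y)-m_t(X)|\le2d^k\rho\,\mu^{t-k}+\sqrt{2\nu^k}.$$

The proof is in Appendix B. The first term accounts for the adversary changing some label at height $t-k$. The second bounds the information lost by taking majorities.

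**Why the bounds meet.** For $d\theta^2=\ln d+O(1)$, formula (6) gives $M'(\theta)\sim\sqrt{2d/\pi}\,e^{-d\theta^2/2}$. This is the reciprocal of the bound in (5).

## 6 Instantiating the bounds

All proofs for this section are in Appendix C.

### 6.1 The threshold for large degree

**Corollary 1 (Sharp threshold).** *For every $\eta>0$ there is $d_0$ such that the following holds for all $d\ge d_0$ and $\theta\in(0,1)$.*

*(a) If $d\theta^2\le\ln(2d/\pi)-\eta$, then for every $\rho>0$ a leaf-only adversary erases the root.*

*(b) If $d\theta^2>\ln(2d/\pi)+\eta$, then robust inference is possible for some $\rho>0$. More precisely, it is possible whenever*
$$\theta-(1+\theta)\rho\ \ge\ \sqrt{\frac{\ln(2d/\pi)+\eta}{d}}.$$

### 6.2 Separation for every degree

**Corollary 2.** *For every $d\ge2$ there is $\delta>0$ such that, if $1<d\theta^2<1+\delta$, then for every $\rho>0$ a leaf-only adversary erases the root.*

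### 6.3 The critical corruption rate

**Corollary 3.** *Fix $c,\gamma,\xi>0$. Let $d\theta^2=c\ln d$, with $d$ large enough in terms of these constants.*

*(a) Let $c<1$ and $\rho=N^{-\gamma}$. Robust inference is possible if $\gamma>(1-c)/2$. A leaf-only adversary erases the root if $\gamma<(1-c)/2$.*

*(b) Let $c>1$ and $\rho=\xi\theta$. Robust inference is possible if $\xi<1-c^{-1/2}$. An omniscient adversary erases the root if $\xi>1-c^{-1/2}$.*

### 6.4 Comparison with belief propagation

**Proposition 3.** *Fix $\zeta<\ln(\pi/2)$ and let $d\theta^2=\ln d+\zeta$. For all large $d$ and every $\rho>0$, belief propagation, that is $\hat m_t=m_t$, does not achieve robust inference.*

Hence for $\ln(2/\pi)<\zeta<\ln(\pi/2)$, the clean posterior can be recovered, but not by applying belief propagation to the corrupted leaves.

## 7 Discussion

Scholten et al. show the selection indicator to the classifier. If our estimator saw $\tau$, it could discard the selected leaves, and the results on independent noise from Section 2 would restore the threshold $d\theta^2=1$. The gap between $1$ and $\ln(2d/\pi)$ is thus the price of not knowing which leaves were exposed.

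**Limitations.** The threshold is sharp only as $d\to\infty$. For small $d$ we prove a separation but do not locate the transition. The leaf-only attack comes from the minimax theorem, and we do not claim that it is efficient. The attack in Corollary 3(b) uses internal spins.

**Future work.** Natural next cases are Potts models, colorings and Galton–Watson trees, where the one-level factor $R$ has to be replaced.

## 8 Conclusion

Our recursive flow spreads a change of the root so thinly over the leaves that a sparse random subset can realize it. For large degree, the congestion of this flow matches the sensitivity of recursive majority. Robust inference on trees therefore has its own threshold, $d\theta^2=\ln(2d/\pi)+o(1)$.

## References

- E. Abbe, E. Cornacchia, Y. Gu, Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. *COLT*, 2021.
- P. Austrin, K.-M. Chung, M. Mahmoody, R. Pass, K. Seth. On the impossibility of cryptography with tamperable randomness. *CRYPTO*, 2014.
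- N. Berger, C. Kenyon, E. Mossel, Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Relat. Fields*, 2005.
- P. Bleher, J. Ruiz, V. Zagrebnov. On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. *J. Stat. Phys.*, 1995.
- J. Ding, T. d'Orsi, Y. Hua, D. Steurer. Reaching Kesten–Stigum threshold in the stochastic block model under node corruptions. *COLT*, 2023.
- S. Hopkins, A. Li. Adversarially-robust inference on trees via belief propagation. *COLT*, 2024.
- S. Janson, E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*, 2004.
- H. Kesten, B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.
- A. Moitra, W. Perry, A. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.
- E. Mossel. Recursive reconstruction on periodic trees. *Random Struct. Algorithms*, 1998.
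- E. Mossel, J. Neeman, A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*, 2016.
- L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete*, 1981.
- Y. Scholten, J. Schuchardt, A. Bojchevski, S. Günnemann. Hierarchical randomized smoothing. *NeurIPS*, 2023.
- Q. Yu, Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Trans. Inf. Theory*, 2024.

## A Hierarchical smoothing flow (Proofs of Section 4)

**Proof of Proposition 1.** Nonnegativity and independence of $x_v$ follow from (2) by induction. For $t=0$, both sides of (3) equal $f(+1)-f(-1)$.

Assume (3) at height $t$. We have $\frac{d}{du}P_t^u=\frac12(P_t^+-P_t^-)$. The product rule, followed by (3) inside each subtree, gives
$$\frac{d}{du}(P_t^u)^{\otimes d}f=\frac12\sum_i\ \sum_{v\text{ in subtree }i}\ \sum_x\Big(\prod_{j\ne i}P_t^u(x^{(j)})\Big)J_t(x^{(i)},v)\,\partial_vf(x).$$
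Integrate over $[-\theta,\theta]$ and use (1) and (2). $\square$

**Proof of Proposition 2.** By symmetry, let $v$ lie in subtree $1$. Put $z_j=m_t(x^{(j)})$. By (1),
$$\bar P_{t+1}(x)=\frac12\Big[\prod_j(1+\theta z_j)+\prod_j(1-\theta z_j)\Big]\prod_j\bar P_t(x^{(j)}).$$
Dividing (2) by this expression gives
$$\frac{J_{t+1}(x,v)}{\bar P_{t+1}(x)}=R(z)\,\frac{J_t(x^{(1)},v)}{\bar P_t(x^{(1)})}.\tag{7}$$
Since $\Gamma_0=1$, we get $\Gamma_t\le\lambda^t$.

In each coordinate, $R$ is a ratio of affine functions with positive denominator, so it is monotone. Its maximum is therefore attained at some $z\in\{\pm1\}^d$. For such $z$, put $\ell=|\sum_jz_j|$, $\ell'=|\sum_{j\ge2}z_j|$ and $\beta(u)=\operatorname{artanh}u$. Since $1\pm u=\sqrt{1-u^2}\,e^{\pm\beta(u)}$,
$$R(z)=\frac{\int_0^\theta(1-u^2)^{(d-1)/2}\cosh(\ell'\beta(u))\,du}{(1-\theta^2)^{d/2}\cosh(\ell\beta(\theta))}.\tag{8}$$
We have $\ell'\le\ell+1$. So for $0\le u\le\theta$,
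$$\cosh(\ell'\beta(u))\le e^{\beta(u)}\cosh(\ell\beta(\theta))=\frac{1+u}{\sqrt{1-u^2}}\cosh(\ell\beta(\theta)).$$
This proves (4).

For $d\ge3$, the integral in (4) is at most
$$\int_0^\infty e^{-(d-2)u^2/2}\,du+\int_0^1u(1-u^2)^{d/2-1}\,du=\sqrt{\frac{\pi}{2(d-2)}}+\frac1d.$$
If $d\theta^2\le\ln d$, then $(1-\theta^2)^{-d/2}=\exp\big(d\theta^2/2+O(\ln^2d/d)\big)$. This proves (5). $\square$

## B Attacks and certificates (Proofs of Section 5)

**Lemma 1.** *Let $t\ge1$, $w\in(0,1]$ and $A=\max_x(1-w|m_t(x)|)^{-1}$. Let $X\sim P_t^{sw}$ for a known sign $s$, and let $\tau$ be an independent indicator of rate $\rho\ge wA\Gamma_t$. Then from $(X,\tau)$ one can generate $\tilde X\in\mathcal B(X,\tau)$ with law $\bar P_t$.*

*Proof.* Since $P_t^u(-x)=P_t^{-u}(x)$, we may assume $s=-1$. Put $r=-\ln(1-\rho)/w$, so that $r\ge A\Gamma_t$. A Poisson process of rate $r$ on $[-w,0]$ is nonempty with probability $\rho$.

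Give each selected leaf such a process conditioned on being nonempty, and give the other leaves no points. Averaged over $\tau$, these are independent Poisson processes of rate $r$, independent of $X$.

Start at $X$ and visit the points in increasing order. Suppose a point $u$ belongs to leaf $v$ and the current state $x$ has $x_v=-1$. Then flip $v$ with probability
$$\frac{J_t(x,v)}{r\,P_t^u(x)}\le\frac{A\Gamma_t}{r}\le1.$$
Only selected leaves change. The state is a Markov chain with generator
$$L_uf(x)=\sum_{v:\,x_v=-1}\frac{J_t(x,v)}{P_t^u(x)}\,\partial_vf(x).$$
Neither $J_t(x,v)$ nor $\partial_vf(x)$ depends on $x_v$. Hence (3) gives
$$P_t^u(L_uf)=\frac12\sum_v\sum_xJ_t(x,v)\,\partial_vf(x)=\frac12(P_t^+f-P_t^-f)=\frac{d}{du}P_t^uf.$$
So $u\mapsto P_t^u$ solves the forward equation of the chain, with the correct initial law. This is a finite linear system with continuous coefficients, so its solution is unique. The state at time $0$ therefore has law $P_t^0=\bar P_t$. $\square$

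**Proof of Theorem 1(a).** By (1),
$$\frac1{1-|m_t|}\le\frac{1+|m_t|}{1-|m_t|}\le\Big(\frac{1+\theta}{1-\theta}\Big)^d.$$
Apply Lemma 1 with $w=1$ and $s=\sigma$. The output has law $\bar P_t$ for both values of $\sigma$.

There are $O(N)$ Poisson points in expectation. By (7), each flip probability requires one run of belief propagation and $t$ integrals of polynomials of degree at most $d-1$. $\square$

**Proof of Theorem 1(b).** Fix $f:\{\pm1\}^N\to[0,1]$ and define
$$F(x,\tau)=\max_{y\in\mathcal B(x,\tau)}f(y),\qquad g_s(x)=\mathbb E_sF(x,\tau),$$
where $\mathbb E_s$ averages over an indicator of rate $s$. Put
$$G_v(x,\tau)=F(x,\tau^{v\to1})-F(x,\tau^{v\to0})\ge0.$$
Differentiating the product measure gives $\frac{d}{ds}g_s(x)=\sum_v\mathbb E_sG_v(x,\tau)$.

The value $F(x,\tau^{v\to1})$ is the larger of the two values $F(x^{v\to\pm},\tau^{v\to0})$. Consequently $\partial_vF(x,\tau^{v\to1})=0$, and
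$$|\partial_vF(x,\tau^{v\to0})|=G_v(x^{v\to+},\tau)+G_v(x^{v\to-},\tau).$$
It follows that
$$|\partial_vg_s(x)|\le\mathbb E_s\big[G_v(x^{v\to+},\tau)+G_v(x^{v\to-},\tau)\big].$$
Insert this into (3). Since $J_t(x,v)$ does not depend on $x_v$,
$$P_t^+g_s-P_t^-g_s\le2\sum_v\sum_xJ_t(x,v)\,\mathbb E_sG_v(x,\tau)\le2\Gamma_t\,\frac{d}{ds}\bar P_tg_s.$$
We have $0\le g_s\le1$. Integrating over $[0,\rho]$ therefore shows that some $s\le\rho$ satisfies $P_t^+g_s-P_t^-g_s\le2\Gamma_t/\rho$.

A leaf-only adversary can thin $\tau$ to rate $s$ and output a maximizer of $f$. This adversary achieves
$$\mathbb E[f(\tilde X)\mid\sigma=+1]-\mathbb E[f(\tilde X)\mid\sigma=-1]\le2\Gamma_t/\rho.\tag{9}$$

The left side of (9) is bilinear in $f$ and in the adversary's distribution over its finitely many deterministic strategies. Both range over compact convex sets. By von Neumann's minimax theorem, a single randomized adversary satisfies (9) for all $f$. The maximum of the left side over $f$ is the total variation distance. $\square$

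**Proof of Theorem 2.** The function $M$ is odd and increasing, and $M'(u)$ decreases in $|u|$. By induction, $a_h\ge a$ for all $h$.

*Step 1: the adversary rarely changes a label.* For a node of height $h$, let $Y_h$ be its clean label. Let $Y_h^\uparrow$ and $Y_h^\downarrow$ be its labels when all selected leaves are set to $+1$ and to $-1$, respectively. By monotonicity, every attainable label lies between these two.

Put $e_h=\mathbb E[Y_h^\uparrow-Y_h]$, so that $e_0=\rho$. By sign symmetry,
$$\Pr[Y_h^\uparrow\ne Y_h^\downarrow]=\tfrac12\mathbb E[Y_h^\uparrow-Y_h^\downarrow]=e_h.$$

We show by induction that $e_h\le\rho\mu^h$ for $h\le t$. Suppose this holds for some $h<t$, so that $e_h\le\varepsilon$. Condition on the spin $s$ of a node of height $h+1$. The clean labels of its children are i.i.d. with mean $s\theta a_h$. Their raised labels are i.i.d. with mean $s\theta a_h+\delta_s$, where
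$$\tfrac12(\delta_++\delta_-)=e_h,\qquad 0\le\delta_s\le(1+\theta)e_h.$$
The upper bound holds because each value of a child's spin has conditional probability at most $(1+\theta)/2$.

Every point between the two means has absolute value at least $b$. Therefore
$$e_{h+1}=\frac12\sum_{s=\pm1}\big[M(s\theta a_h+\delta_s)-M(s\theta a_h)\big]\le\mu e_h.$$
By a union bound, the probability that any label at height $t-k$ can be changed is at most $d^k\rho\mu^{t-k}$. The estimator takes values in $[-1,1]$, which gives the first term.

*Step 2: clean labels nearly determine the posterior.* Consider a node of height $t-k+j$, where $0\le j\le k$. Let $U_j$ be the posterior mean of its spin given the clean leaves below it. Let $V_j$ be the posterior mean given only the clean labels below it at height $t-k$. Then $U_k=m_t(X)$ and $V_k=\hat m_{t,k}(X)$.

The variable $V_j$ is a conditional expectation of $U_j$, so
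$$\mathbb E\psi(V_j)\ge\mathbb E\psi(U_j)\quad\text{for every concave }\psi.\tag{10}$$
The node's own label is a function of the labels at height $t-k$. Hence $\mathbb E|V_j|\ge a_{t-k+j}\ge a$.

Define
$$D_j=\mathbb E\sqrt{1-V_j^2}-\mathbb E\sqrt{1-U_j^2}\in[0,1].$$
If an observation has conditional laws $Q^\pm$ and posterior mean $U$, then $\mathbb E\sqrt{1-U^2}=\sum\sqrt{Q^+Q^-}$. This sum is multiplicative over conditionally independent observations. Thus $D_{j+1}=\tilde q^{\,d}-q^d$, where
$$q=\mathbb E\sqrt{1-\theta^2U_j^2}\ \le\ \tilde q=\mathbb E\sqrt{1-\theta^2V_j^2}\ \le\ \sqrt{1-\theta^2a^2}.$$
Both inequalities follow from Jensen's inequality.

The function $\psi(x)=\theta^2\sqrt{1-x^2}-\sqrt{1-\theta^2x^2}$ is concave, because
$$\psi''(x)=\theta^2\big[(1-\theta^2x^2)^{-3/2}-(1-x^2)^{-3/2}\big]\le0.$$
So (10) gives $\tilde q-q\le\theta^2D_j$. Hence $D_{j+1}\le d\,\tilde q^{\,d-1}(\tilde q-q)\le\nu D_j$, and $D_k\le\nu^k$.

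Finally, $\sqrt{1-x^2}+x^2/2$ is concave. By (10),
$$\mathbb E(U_k-V_k)^2=\mathbb EU_k^2-\mathbb EV_k^2\le2D_k.$$
The Cauchy–Schwarz inequality gives the second term. $\square$

## C Instantiating the bounds (Proofs of Section 6)

In this appendix, $o(1)$ refers to $d\to\infty$. We always apply Theorem 2 with $k=\lfloor\sqrt t\rfloor$. By (6), Stirling's formula and Hoeffding's inequality, for $u\in[0,1]$,
$$M'(u)\le(1+o(1))\sqrt{2d/\pi}\;e^{-(n-1)u^2/2},\qquad1-M(u)\le2e^{-nu^2/2}.\tag{11}$$

**Proof of Corollary 1.** (a) By (5), $\lambda\le(1+o(1))e^{-\eta/2}<1$. Apply Proposition 2 and Theorem 1(b).

(b) Put $\theta_0=\sqrt{(\ln(2d/\pi)+\eta)/d}$ and $\delta=d^{-2/3}$. Both $n(\theta_0-\delta)^2$ and $(n-1)(\theta_0-\delta)^2$ equal $\ln(2d/\pi)+\eta-o(1)$. Take $a=1-\delta/\theta$ and $\varepsilon=\rho$.

By (11),
$$\theta\,(1-M(\theta a))\le2\theta e^{-n(\theta-\delta)^2/2}.$$
The right side decreases on $[\theta_0,1]$, since $n\theta(\theta-\delta)\ge1$ there. At $\theta_0$ it is $O(\sqrt{\ln d}/d)$, which is less than $\delta=\theta(1-a)$. Hence $M(\theta a)\ge a$.

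Next, $b\ge\theta_0-\delta>0$, so $\mu\le(1+o(1))e^{-\eta/2}<1$. Also $a\ge1/2$, so $\nu\le d\theta^2e^{-(d-1)\theta^2/8}=o(1)$ uniformly over $\theta\ge\theta_0$. Both terms in Theorem 2 therefore tend to $0$ as $t\to\infty$. $\square$

**Proof of Corollary 2.** By Theorem 1(b), it suffices to show that $\Gamma_t$ decays exponentially for $\theta$ near $d^{-1/2}$. The bounds below are continuous in $\theta$, so we evaluate them at $\theta=d^{-1/2}$.

- For $d\ge5$, (4) gives
$$\lambda\le\frac{\theta+\theta^2/2}{(1-1/d)^{d/2}}\le\frac{0.548}{9/16}<1.$$
- For $d=4$, use (8). If $\ell=0$, then $\ell'=1$ and $R=(\theta-\theta^3/3)/(1-\theta^2)^2=22/27$. If $\ell\ge2$, then $R\le(\theta+\theta^3)/(1-\theta^4)=2/3$.
- For $d=3$, (8) gives $\lambda\le(\theta+\theta^3/3)/(1-\theta^2)=5/(3\sqrt3)<1$.

For $d=2$ we combine two levels. Here $R(z_1,z_2)=\theta/(1+\theta^2z_1z_2)$, and the parent's posterior mean is $\theta(z_1+z_2)/(1+\theta^2z_1z_2)$. So all posterior means at heights at least $1$ are bounded in absolute value by $z_*=2\theta/(1+\theta^2)$.

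Let $z_3$ be the posterior mean at the parent's sibling. Above the first level, two consecutive factors in (7) multiply to
$$\frac{\theta^2}{1+\theta^2z_1z_2+\theta^3(z_1+z_2)z_3}.$$
The denominator is multi-affine. Checking the vertices of $[-z_*,z_*]^3$ shows that it is at least $1-\theta^2z_*^2=5/9$. The product is thus at most $9/10$. At most two factors remain unpaired, and each is at most $\theta/(1-\theta^2)$. $\square$

**Proof of Corollary 3.** (a) By (5), $\lambda\le d^{-(1-c)/2+o(1)}$. If $\gamma<(1-c)/2$, then $\Gamma_t/\rho\le(\lambda d^\gamma)^t\to0$, and Theorem 1(b) applies.

If $\gamma>(1-c)/2$, take $a=1-d^{-c/3}$ and $\varepsilon=1/d$. Then $b=(1-o(1))\theta$. By (11) and the definition of $\nu$,
$$1-M(\theta a)\le d^{-c/2+o(1)}\le1-a,\qquad\mu\le d^{(1-c)/2+o(1)}<d^\gamma,\qquad\nu\le d^{-c/2+o(1)}<1.$$
So $\rho\max(1,\mu)^t$ decays exponentially in $t$, and Theorem 2 gives robust inference.

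(b) If $\xi<1-c^{-1/2}$, then
$$\theta-(1+\theta)\rho=\big((1-\xi)\sqrt c-o(1)\big)\sqrt{\ln d/d},$$
with $(1-\xi)\sqrt c>1$. So Corollary 1(b) applies.

If $\xi>1-c^{-1/2}$, choose $c'\in(0,1)$ with $\xi>1-\sqrt{c'/c}$. Put
$$\theta'=\sqrt{\frac{c'\ln d}{d}},\qquad\rho_1=\frac{\theta-\theta'}{1+\theta},\qquad\rho_2=\frac{\theta\,\lambda(d,\theta')}{1-\theta}.$$
By (5), $\rho_2=o(\theta)$, so $\rho_1+\rho_2\le\rho$. By thinning and splitting $\tau$, the adversary obtains two independent indicators of rates $\rho_1$ and $\rho_2$, both supported on the selected leaves.

It first sets every leaf marked by the first indicator to the opposite of its parent's spin. Given their parents, the leaves remain independent, and their correlation with the parent is now $(1-\rho_1)\theta-\rho_1=\theta'$.

Condition on all spins of height at least $2$. The blocks of $d$ sibling leaves are then independent. A block whose grandparent has spin $s$ has law $P_1^{s\theta}$ in the model with edge correlation $\theta'$.

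Apply Lemma 1 to each block, using the second indicator, with $w=\theta$, $A\le1/(1-\theta)$ and $\Gamma_1\le\lambda(d,\theta')$. The blocks become i.i.d., with a law that does not depend on the conditioning. For $t\ge2$, the output is thus independent of the root. $\square$

**Proof of Proposition 3.** Let $X^\uparrow$ be $X$ with all selected leaves set to $+1$, and put $e_t=\mathbb E[m_t(X^\uparrow)-m_t(X)]$. By (1), $m_t$ is strictly increasing in each leaf, so $e_t>0$. It suffices to show that $e_t\not\to0$.

In a tree of height $t+1$, let $z_i\le z_i^\uparrow$ be the values of $m_t$ on subtree $i$ before and after the attack. Put $\beta=\operatorname{artanh}\theta$ and
$$H_i=\sum_{j<i}\operatorname{artanh}(\theta z_j^\uparrow)+\sum_{j>i}\operatorname{artanh}(\theta z_j).$$
Change the subtrees one at a time. Since $\cosh(H+y)\le e^{|y|}\cosh H$ and $\operatorname{artanh}'\ge1$,
$$m_{t+1}(X^\uparrow)-m_{t+1}(X)\ge\theta e^{-2\beta}\sum_i\operatorname{sech}^2(H_i)\,(z_i^\uparrow-z_i).$$
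Given the other subtrees and their indicators, the spin of child $i$ takes each value with probability at least $(1-\theta)/2$. So the conditional mean of $z_i^\uparrow-z_i$ is at least $(1-\theta)e_t$.

Let $H_i^0$ be the version of $H_i$ without the attack. Then $\mathbb E|H_i-H_i^0|\le Ce_t$, where $C=d\theta/(1-\theta^2)$.

The quantity $\mathbb E\operatorname{sech}^2H_i^0$ is the minimum mean squared error for the root given the leaves of $d-1$ subtrees. By data processing, it is at least the error given the spins of those $d-1$ children. That error equals
$$\omega=(1-\theta^2)^{(d-1)/2}\,\mathbb E\operatorname{sech}(\beta S),$$
where $S$ is a sum of $d-1$ independent uniform signs. Since $\operatorname{sech}^2$ is $1$-Lipschitz,
$$e_{t+1}\ge d\theta(1-\theta)e^{-2\beta}\,(\omega-Ce_t)\,e_t.\tag{12}$$

For fixed $K$ we have $K/\beta=o(\sqrt d)$. By Stirling's formula, $\Pr[S=s]=(1+o(1))\sqrt{2/(\pi d)}$ uniformly over $|s|\le K/\beta$ of the correct parity. Take a Riemann sum with spacing $2\beta$, let $K\to\infty$, and use $\int_{\mathbb R}\operatorname{sech}=\pi$. This gives
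$$\mathbb E\operatorname{sech}(\beta S)\ge(1-o(1))\,\beta^{-1}\sqrt{\frac{\pi}{2d}}.$$
Therefore
$$d\theta(1-\theta)e^{-2\beta}\,\omega\ge(1-o(1))\sqrt{\pi/2}\;e^{-\zeta/2}>1$$
for large $d$. If $e_t\to0$, then (12) would give $e_{t+1}>e_t>0$ for all large $t$, a contradiction. $\square$
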